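# A short proof of posterior contraction for time-varying ARCH, GARCH and iGARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmakar and Roy (2021) obtained posterior contraction rates for time-varying ARCH, GARCH and integrated GARCH models under B-spline priors. We show that their theorems, as stated in the average Hellinger metric, follow from the boundedness of the Hellinger distance. The substantial assertion in their argument is contraction in average negative log-affinity. We prove it for the three models at once by two short lemmas, without tests or moment bounds. For GARCH this assertion needs a support condition, and we show that it can fail without one. A further argument removes part of the logarithmic factor and gives contraction of the coefficient functions in a truncated empirical $\ell_2$-distance.

**Keywords:** B-splines, GARCH, Hellinger distance, Log-affinity, Posterior contraction, Volatility

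## 1 Introduction

The volatility of a long financial series is seldom described well by constant parameters. The ARCH model of Engle (1982) and the GARCH model of Bollerslev (1986) have therefore been extended to coefficients that change smoothly in time. Kernel estimators of these coefficients were studied by Dahlhaus and Subba Rao (2006) and Rohan and Ramanathan (2013), among others.

On the Bayesian side, Karmakar and Roy (2021), KR hereafter, put B-spline priors on the coefficients and state a contraction rate for each of the three models. Theirs is the only proof of these results that we know. It builds Neyman–Pearson tests on a tuned sieve, following Ning et al. (2020), and uses separate variance recursions for each model. It first derives a rate in average negative log-affinity and then passes to the average Hellinger metric. Roy and Karmakar (2020) take the same route for count data.

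We make two contributions. The first is a simpler proof. KR's metric divides a bounded quantity by $n$, so their three theorems can be proved in a few lines (Theorem 1). Since that argument says nothing about learning from data, we also prove contraction in log-affinity (Theorem 2). It rests on two facts about the variance recursion:

- The ratio of a candidate variance to the true variance is a convex combination of simpler ratios. This controls the Kullback–Leibler divergence, even in the integrated case.
- The variance is a polynomial with nonnegative coefficients in the spline coefficients. On a logarithmic grid, all likelihoods in one cell are therefore close.

The second contribution is a refinement, on which the first does not depend. We bound the log-affinity from below by a distance between coefficient functions. This improves the rate and addresses a question on empirical $\ell_2$-contraction raised by KR (Theorem 3).

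Several tools are borrowed. Replacing tests by square roots of integrated likelihoods is due to Walker (2004) and Walker et al. (2007); see Xing (2008) and Jiang (2014) for related bounds with dependent data. Second moments of ratios of neighboring likelihoods are used by Ning et al. (2020) and KR. The factor $b/(b+a\zeta^2)$ as a source of contraction goes back to the quasi-likelihood theory of Lee and Hansen (1994) and Lumsdaine (1996). Our bound on the posterior denominator is standard (Ghosal and van der Vaart, 2017), and the choice of spline dimensions follows Shen and Ghosal (2015). The refinement uses a drift condition in the manner of Meyn and Tweedie (1993), and excludes large models by their small prior mass near the truth, as in Ghosal et al. (2008).

Section 2 describes the models and the prior, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Section 5, after the references.

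## 2 Modeling

### 2.1 The three models

Let $\mathcal F_i$ be generated by $X_0,\dots,X_i$. For $1\le i\le n$,

$$
X_i\mid\mathcal F_{i-1}\sim \mathrm N(0,v_i),\qquad v_i=\mu(i/n)+a(i/n)X_{i-1}^2+b(i/n)v_{i-1},
$$

where $\mu>0$, $a,b\ge0$ and $a+b\le1$. The tvARCH model has $b=0$, the tvGARCH model has $a+b<1$, and the tviGARCH model has $b=1-a$. The parameter is $\kappa=(\mu,a,b,v_0)$, with $v_0$ omitted for tvARCH.

The likelihood $f_\kappa$ is the product of the $n$ conditional densities. We give $X_0$ a fixed law, free of $\kappa$, and integrals over the data include this law. A point mass corresponds to conditioning on $X_0$.

The truth is $\kappa_0=(\mu_0,a_0,b_0,s_0)$, with likelihood $f_0$, expectation $\mathbb E_0$ and conditional variances $s_i$. Under the truth $X_i=\sqrt{s_i}\,\zeta_i$, where $\zeta_i$ is standard normal and independent of $\mathcal F_{i-1}$.

### 2.2 The prior

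For each $k\ge q$, let $B_1,\dots,B_k$ be the B-splines of order $q$ with equally spaced knots on $[0,1]$. They are nonnegative and sum to one. At most $q$ are nonzero at any point, and each is supported on an interval of length at most $q/(k-q+1)$. KR's prior for tvGARCH is

$$
\mu=\sum_{l\le K_1}\alpha_lB_l,\qquad a=S_1\sum_{l\le K_2}\theta_lB_l,\qquad b=S_2\sum_{l\le K_3}\eta_lB_l,\qquad S_j=\frac{\tau_j}{\tau_0+\tau_1+\tau_2},
$$

$$
\Pi(K_j=k)=b_{j1}\exp\{-b_{j2}k(\log k)^{b_{j3}}\},\qquad b_{j1},b_{j2}>0,\quad 0\le b_{j3}\le1 .
$$

The range of $b_{j3}$ is the one made explicit by Roy and Karmakar (2020). The $\theta_l$ and $\eta_l$ are uniform on $(0,1)$, and $v_0$ is inverse gamma. The $\alpha_l$ are i.i.d. gamma or lognormal, and the $\tau_j$ are i.i.d. uniform on $(0,1)$ or lognormal, which covers both versions of KR's prior. All these variables are independent.

For the other two models, set $\tau_2=0$, drop $K_3$, and take $b=0$ or $b=1-a$. In what follows, conditions on absent parameters are to be ignored.

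## 3 Large-sample properties

The average Hellinger metric and the average negative log-affinity are

$$
d_{1,n}^2(\kappa)=\frac1n\int\big(\sqrt{f_\kappa}-\sqrt{f_0}\big)^2,\qquad r_n^2(\kappa)=-\frac1n\log\int\sqrt{f_\kappa f_0}.
$$

**Definition.** The posterior *contracts at rate* $\delta_n$ in a loss $d$ if, for every $M_n\to\infty$, the posterior probability of $\{d\ge M_n\delta_n\}$ tends to zero in probability under $\kappa_0$.

Let $\mu_0,a_0,b_0$ be Hölder smooth of orders $\iota_1,\iota_2,\iota_3>0$. KR's rate is

$$
\epsilon_n=\max_j\; n^{-\iota_j/(2\iota_j+1)}(\log n)^{\iota_j/(2\iota_j+1)+(1-b_{j3})/2},
$$

where $j\le3$ for tvGARCH and $j\le2$ otherwise. One logarithmic exponent in the arXiv version of their Theorem 2 has $\iota_2$ in place of $\iota_3$. Theorem 1 holds with either reading.

### 3.1 Average Hellinger metric

**Theorem 1** (Theorems 1–3 of KR). *In each of the three models, the posterior contracts at rate $\epsilon_n$ in $d_{1,n}$ and in $d_{1,n}^2$. This holds for every prior and without further assumptions on $\kappa_0$.*

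### 3.2 Average negative log-affinity

Put $\iota=\min_j\iota_j$, $\beta=\min_jb_{j3}$ and $\bar\epsilon_n=(\log n/n)^{\iota/(2\iota+1)}$. Then $\bar\epsilon_n\le\epsilon_n$.

**Assumptions (A).**

- **(A.1)** For some $\rho>0$, $\inf\mu_0>\rho$ and $\inf a_0>\rho$. Except in tvARCH, also $\inf b_0>\rho$ and $s_0>0$.
- **(A.2)** $\sup a_0<1$. In tvGARCH, $\sup a_0+\sup b_0<1$.
- **(A.3)** $\iota\le q$.

Condition (A.3) is implicit in KR's use of spline approximation. Conditions (A.1) and (A.2) are contained in their assumptions, with one exception: for tvGARCH they require only $\sup(a_0+b_0)<1$. Remark 1 in Section 5.4 shows that under this weaker condition the posterior need not be consistent in $r_n$.

**Theorem 2.** *Under (A.1)–(A.3), in each of the three models, the posterior contracts in $r_n$ at rate $\bar\epsilon_n(\log n)^{(1-\beta)/2}$.*

This rate is of order $\epsilon_n$ when the $b_{j3}$ are equal, and more generally when a least smooth function has the smallest $b_{j3}$. The next theorem gives a rate at least as fast as $\epsilon_n$ in every case.

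### 3.3 Coefficient functions

Let $\Delta_i=(\mu-\mu_0,\,a-a_0,\,b-b_0)(i/n)\in\mathbb R^3$ and

$$
D_i=\min(1,|\Delta_i|^2),\qquad \|\kappa-\kappa_0\|_n^2=\frac1n\sum_{i=1}^nD_i .
$$

Since $|a-a_0|\le1$ and $|b-b_0|\le 1$, this loss dominates the untruncated empirical $\ell_2$-distances for $a$ and for $b$.

**Theorem 3.** *Under (A.1)–(A.3) and $\mathbb E_0|X_0|<\infty$, in each of the three models, the posterior contracts at rate $\bar\epsilon_n$ both in $r_n$ and in $\|\kappa-\kappa_0\|_n$.*

The moment condition is automatic when we condition on $X_0$.

## 4 Discussion and Conclusion

Theorem 1 proves KR's statements in full. It also shows that $d_{1,n}$ is too weak to distinguish between priors. Theorems 2 and 3 concern losses that do distinguish them. Remark 2 gives the same rates for the average of the one-step squared Hellinger distances, which is the other natural meaning of "average Hellinger".

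Some questions remain. The tvGARCH prior lives on $\{\sup a+\sup b<1\}$, and Theorems 2 and 3 do not treat a truth on the boundary of this set. For $\mu$ we obtain only a truncated $\ell_2$-loss. Like KR's theorems, ours concern one lag of each kind.

## 5 Proof of Theorems

### 5.1 Proof of Theorem 1

For any two probability densities, $\int(\sqrt{f}-\sqrt{f_0})^2\le2$. Hence $d_{1,n}\le\sqrt{2/n}$ for every $\kappa$. Since $\iota_j/(2\iota_j+1)<1/2$, we have $\sqrt n\,\epsilon_n\to\infty$. The sets $\{d_{1,n}\ge M_n\epsilon_n\}$ and $\{d_{1,n}^2\ge M_n\epsilon_n\}$ are therefore empty for large $n$. $\square$

### 5.2 General strategy for Theorems 2 and 3

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $\kappa$ and may change from line to line. We may assume $M_n\le\log n$. Put

$$
k_n=\big\lceil (n/\log n)^{1/(2\iota+1)}\big\rceil,\qquad T_n=n\bar\epsilon_n^2\asymp k_n\log n,\qquad R_i=v_i/s_i .
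$$

Let $Z(A)=\int_A(f_\kappa/f_0)\,d\Pi$, and let $Z$ be the integral over the whole space. The posterior probability of $A$ is $Z(A)/Z$. We will show that

$$
Z\ge e^{-\sqrt{M_n}\,T_n}\quad\text{with probability tending to one.}\tag{5.1}
$$

Call a sequence of sets $A_n$ *negligible* if $\mathbb E_0\sqrt{Z(A_n)}\le Ce^{-cM_nT_n}$. By (5.1) and Markov's inequality, the posterior probability of negligible sets tends to zero in probability. Finite unions of negligible sets are negligible. So are sets of prior mass at most $Ce^{-cM_nT_n}$, because $\mathbb E_0\sqrt{Z(A)}\le\sqrt{\mathbb E_0Z(A)}=\sqrt{\Pi(A)}$.

The only result we quote is spline approximation (Shen and Ghosal, 2015, Lemma 1, after an affine rescaling).

> If $g$ is Hölder of order $\iota\le q$ and $u<g<u'$ on $[0,1]$, then for all large $k$ there are $\gamma_1,\dots,\gamma_k\in[u,u']$ with $\|g-\sum_l\gamma_lB_l\|_\infty\le Ck^{-\iota}$.

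### 5.3 Proof of Theorem 2

#### 5.3.1 KL support

KR bound the divergence linearly in the sup-norm distance. The rate requires a quadratic bound.

**Lemma 1.** *If $\|\mu-\mu_0\|_\infty$, $\|a-a_0\|_\infty$, $\|b-b_0\|_\infty$ and $|v_0-s_0|$ are at most $\delta$, and $\delta$ is small enough, then $\mathbb E_0\log(f_0/f_\kappa)\le Cn\delta^2$.*

*Proof.* The function $\psi(x)=\max(x,1/x)$ is convex on $(0,\infty)$ and satisfies $\psi(xy)\le\psi(x)\psi(y)$. By (A.1), its values at $\mu/\mu_0$, $a/a_0$, $b/b_0$ and $R_0$ are at most $1+\delta'$, where $\delta'=C\delta$. With all functions evaluated at $i/n$,

$$
R_i=\frac{\mu_0}{s_i}\cdot\frac{\mu}{\mu_0}+\frac{a_0X_{i-1}^2}{s_i}\cdot\frac a{a_0}+w_i\cdot\frac b{b_0}R_{i-1},\qquad w_i=\frac{b_0s_{i-1}}{s_i}.
$$

The last term is absent for tvARCH, where $w_i=0$. The three weights sum to one, so $U_i=\psi(R_i)-1$ satisfies

$$
U_i\le\delta'+(1+\delta')\,w_iU_{i-1}.
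$$

In particular $U_1\le3\delta'$. For $i\ge2$,

$$
w_i\le \frac{b_0}{b_0+a_0\zeta_{i-1}^2}\le\frac1{1+\rho\zeta_{i-1}^2},
$$

and $\zeta_{i-1}$ is independent of $U_{i-1}$, which is $\mathcal F_{i-2}$-measurable. Taking $L^2$-norms under $\kappa_0$ gives

$$
\|U_i\|_2\le\delta'+(1+\delta')\lambda_0\|U_{i-1}\|_2,\qquad \lambda_0=\big\|(1+\rho\zeta_1^2)^{-1}\big\|_2<1 .
$$

For small $\delta$, it follows that $\|U_i\|_2\le C\delta$ for all $i$. Finally,

$$
2\,\mathbb E_0\log\frac{f_0}{f_\kappa}=\sum_i\mathbb E_0\big(R_i^{-1}-1+\log R_i\big)\le\sum_i\mathbb E_0\big(R_i^{-1}+R_i-2\big)\le\sum_i\mathbb E_0U_i^2 .\qquad\square
$$

*Proof of (5.1).* By (A.2), choose $u_1\in(\sup a_0,1)$ and, for tvGARCH, $u_2\in(\sup b_0,1-u_1)$. Approximate $\mu_0,a_0,b_0$ within $Ck_n^{-\iota}\le C\bar\epsilon_n$ by splines with $k_n$ coefficients in $[\rho,C]$, $[\rho,u_1]$ and $[\rho,u_2]$, respectively.

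Let $\mathcal N$ be the event that all $K_j=k_n$, all $S_j>u_j$, and the variables $\alpha_l$, $S_1\theta_l$, $S_2\eta_l$, $v_0$ lie within $\bar\epsilon_n$ of these coefficients and of $s_0$. The condition on the $S_j$ has a fixed positive probability. Given the $K_j$ and $S_j$, the remaining conditions are independent and each has probability at least $c\bar\epsilon_n$. Thus

$$
\Pi(\mathcal N)\ge c\,e^{-Ck_n\log n}(c\bar\epsilon_n)^{3k_n+1}\ge e^{-CT_n}.
$$

On $\mathcal N$, Lemma 1 applies with $\delta=C\bar\epsilon_n$. By Jensen's inequality,

$$
\mathbb E_0(-\log Z)\le-\log\Pi(\mathcal N)+\sup_{\kappa\in\mathcal N}\mathbb E_0\log(f_0/f_\kappa)\le CT_n .
$$

Also $\mathbb E_0(\log Z)^+\le\mathbb E_0Z=1$. Hence $\mathbb E_0(\log Z)^-\le CT_n+1$, and Markov's inequality gives (5.1). $\square$

#### 5.3.2 A logarithmic grid

The *coordinates* of $\kappa$ are $v_0$ and the B-spline coefficients of $\mu$, $a$ and $b$. For tviGARCH the coefficients of $b$ are $1-S_1\theta_l$. Let $W(J)$ be the set where all $K_j\le J$ and all coordinates lie in $[e^{-n},e^n]$.

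**Lemma 2.** *For all $J\ge1$ and $t>0$,*

$$
\mathbb E_0\sqrt{Z\big(W(J)\cap\{r_n\ge t\}\big)}\le n^{CJ}e^{-nt^2/2}.
$$

*Proof.* Partition the set according to the values of the $K_j$ and a grid of mesh $n^{-2}$ for the logarithm of each coordinate. There are at most $J^3(2n^3+1)^{3J+1}\le n^{CJ}$ cells.

For fixed data, $v_i$ is a polynomial in the coordinates, with nonnegative coefficients and degree at most $i+1$. So for $\kappa,\kappa'$ in one cell, the ratio $y=v_i/v_i'$ satisfies

$$
|\log y|\le(n+1)/n^2\le2/n .\tag{5.2}
$$

Writing $\phi_v$ for the $\mathrm N(0,v)$ density, we get

$$
\int\frac{\phi_{v_i'}^2}{\phi_{v_i}}=\Big\{1+\frac{(y-1)^2}{2y-1}\Big\}^{1/2}\le1+\frac C{n^2}.
$$

Integrating out $X_n,\dots,X_1$ in turn gives $\int f_{\kappa'}^2/f_\kappa\le(1+C/n^2)^n\le2$.

Now fix a cell $\mathcal C$ of positive prior mass and a point $\kappa\in\mathcal C$. Let $\bar f$ be the prior average of the likelihood over $\mathcal C$. By convexity, $\int\bar f^2/f_\kappa\le2$. Since $Z(\mathcal C)\le\bar f/f_0$, Hölder's inequality with exponents $2,4,4$ yields

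$$
\mathbb E_0\sqrt{Z(\mathcal C)}\le\int\sqrt{f_0\bar f}\le\Big(\int\sqrt{f_0f_\kappa}\Big)^{1/2}\Big(\int f_0\Big)^{1/4}\Big(\int\frac{\bar f^2}{f_\kappa}\Big)^{1/4}\le2e^{-nt^2/2}.\tag{5.3}
$$

Sum over the cells, using the subadditivity of the square root. $\square$

#### 5.3.3 Posterior contraction in terms of average negative log-affinity

Put $L_n=(\log n)^{1-\beta}$ and $J_n=M_nL_nk_n$. As $\log J_n\asymp\log n$,

$$
\Pi(K_j>J_n)\le Ce^{-cJ_n(\log n)^\beta}\le Ce^{-cM_nT_n}.
$$

The logarithm of a gamma, inverse gamma, lognormal or uniform variable has exponentially small tails. Moreover $|\log S_j|\le\log3+2\max_l|\log\tau_l|$ and $1-\theta_l\le1-S_1\theta_l\le1$. Each coordinate therefore leaves $[e^{-n},e^n]$ with probability at most $Ce^{-cn}$. Since $M_nT_n=o(n)$, a union bound shows that $W(J_n)^c$ is negligible.

Lemma 2, with $J=J_n$ and $t=M_n\sqrt{L_n}\,\bar\epsilon_n$, gives the bound $\exp\{(CM_n-M_n^2/2)L_nT_n\}$. So $W(J_n)\cap\{r_n\ge t\}$ is negligible too, and Theorem 2 follows. $\square$

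### 5.4 Proof of Theorem 3

#### 5.4.1 From log-affinity to the coefficients

**Lemma 3.** *Under (A.1) and $\mathbb E_0|X_0|<\infty$, every $\kappa$ satisfies $\|\kappa-\kappa_0\|_n^2\le C\{r_n^2(\kappa)+1/n\}$.*

*Proof.* Write $\mathbb E_i=\mathbb E_0(\cdot\mid\mathcal F_{i-1})$ and $\ell_i=\{\phi_{v_i}(X_i)/\phi_{s_i}(X_i)\}^{1/2}$. Then $\mathbb E_i\ell_i^2=1$ and $\mathbb E_i\ell_i=1-H_i$, where

$$
H_i=1-\Big(\frac{2\sqrt{R_i}}{1+R_i}\Big)^{1/2}\ge c\min\{1,(R_i-1)^2\}.
$$

For $1\le i\le n-2$ let $Y_i=\ell_i\ell_{i+1}\ell_{i+2}$. Put $V_i=s_i^{1/4}$, defining $s_{n+1}$ with the coefficients at time $1$.

*Step 1: drift.* By strict concavity and continuity,

$$
\lambda:=\max_{\rho\le x\le1}\mathbb E_0(x\zeta_1^2+1-x)^{1/2}<1 .
$$

Since $b_0\le1-a_0$, we have $\mathbb E_j\sqrt{s_{j+1}}\le\lambda\sqrt{s_j}+C$. Three iterations and the Cauchy–Schwarz inequality give

$$
\mathbb E_i(Y_iV_{i+3})\le\big(\mathbb E_i\sqrt{s_{i+3}}\big)^{1/2}\le\lambda V_i+C_1.\tag{5.4}
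$$

Fix $Q$ so large that $\lambda+2C_1/Q<1$.

*Step 2: three observations identify the coefficients.* We claim that, for some $c_1>0$,

$$
\mathbb E_iY_i\le1-c_1D_{i+2}\mathbf 1\{V_i\le Q\}\le1-c_1D_{i+2}+c_1D_{i+2}V_i/Q.\tag{5.5}
$$

Only the first inequality needs proof. For $j\in\{i+1,i+2\}$ put $\Lambda=\ell_i\cdots\ell_{j-1}$. The inequality $H_j\le2\Lambda H_j+(1-\Lambda)^2$ holds because it is linear in $H_j\in[0,1]$ and true at both endpoints. Taking expectations,

$$
\mathbb E_iH_j\le2\{1-\mathbb E_i(\Lambda\ell_j)\}\le2(1-\mathbb E_iY_i).\tag{5.6}
$$

Write $\Delta_{i+2}=(e_1,e_2,e_3)$. Subtracting the two variance recursions gives

$$
s_{i+2}(R_{i+2}-1)-b\big(\tfrac{i+2}n\big)s_{i+1}(R_{i+1}-1)=e_1+(e_2\zeta_{i+1}^2+e_3)(p+p'\zeta_i^2)=:\xi .
$$

Here $p=\mu_0+b_0s_i$ and $p'=a_0s_i\ge\rho^2$, with the functions evaluated at $(i+1)/n$.

Suppose $V_i\le Q$, so that $p$ and $p'$ are bounded. In the basis $1,\zeta_i^2,\zeta_{i+1}^2,\zeta_i^2\zeta_{i+1}^2$, the polynomial $\xi$ has coefficient vector $(e_1+e_3p,\,e_3p',\,e_2p,\,e_2p')$. Its length lies between $c|\Delta_{i+2}|$ and $C|\Delta_{i+2}|$.

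Let $G=\{|\zeta_i|\le1,\ |\zeta_{i+1}|\le1\}$. Then $|\xi|\le C|\Delta_{i+2}|$ on $G$. By equivalence of norms on this four-dimensional space of polynomials, $\mathbb E_i(\xi^2\mathbf 1_G)\ge c|\Delta_{i+2}|^2$. On $G$ the variances $s_{i+1}$ and $s_{i+2}$ are bounded, so $\min(1,\xi^2)\le C(H_{i+1}+H_{i+2})$ there. Therefore

$$
C\,\mathbb E_i(H_{i+1}+H_{i+2})\ge\mathbb E_i\frac{\xi^2\mathbf 1_G}{1+\xi^2}\ge\frac{c|\Delta_{i+2}|^2}{1+C|\Delta_{i+2}|^2}\ge cD_{i+2}.
$$

Together with (5.6), this proves (5.5). Decrease $c_1$ so that $c_1\le1$ and $1-c_1/2\ge\lambda+2C_1/Q$.

*Step 3: iteration.* For $1\le i\le n+1$ put $\Lambda_i=\ell_1\cdots\ell_{i-1}$ and

$$
\Psi_i=\max\big\{\mathbb E_0\Lambda_i,\ (2/Q)\,\mathbb E_0(\Lambda_iV_i)\big\}.
$$

Multiplying (5.4) and (5.5) by $\Lambda_i$ and taking expectations gives

$$
\Psi_{i+3}\le(1-c_1D_{i+2}/2)\,\Psi_i .
$$

By Cauchy–Schwarz and $\mathbb E_0|X_0|<\infty$, the values $\Psi_1,\Psi_2,\Psi_3$ are bounded. Since $\mathbb E_0\Lambda_i$ is nonincreasing, $e^{-nr_n^2}=\mathbb E_0\Lambda_{n+1}\le\Psi_i$ for every $i$. Iterating along the three residue classes modulo $3$,

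$$
e^{-3nr_n^2}\le\Psi_{n-1}\Psi_n\Psi_{n+1}\le C\exp\Big(-\frac{c_1}2\sum_{j=3}^nD_j\Big).
$$

Take logarithms and use $D_1+D_2\le2$. $\square$

#### 5.4.2 Large models have little mass near the truth

**Lemma 4.** *Assume (A.1), fix $\gamma>0$ and let $t=n^{-\gamma}$. For each $j$ and all $k_n\le k\le n$,*

$$
\Pi\big(\|\kappa-\kappa_0\|_n\le t\mid K_j=k\big)\le n^{-ck}.
$$

*Proof.* Let $g$ be the $j$th coefficient function and $g_0$ its true value. Condition on $K_j=k$ and on $S_1,S_2$, so that the spline coefficients of $g$ are independent. Call an index $i$ *good* if $|g(i/n)-g_0(i/n)|\le2t$.

Each index is good with probability at most $Ct^c$. Indeed, some $B_l(i/n)\ge1/q$, so given the other coefficients, the $l$th must lie in an interval of length $4qt$. Such an interval has mass at most $Ct^c$ under a gamma or lognormal law, and under the uniform law on $(0,S)$ when $S\ge\rho/2$. If the scale $S$ of $g$ is below $\rho/2$, then $g<\rho/2$ and no index is good.

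Put $m=\lfloor k/(5q)\rfloor$ and $z=\lfloor n/m\rfloor\ge n/(2m)$. The progressions $\{i,i+z,\dots,i+(m-1)z\}$, $1\le i\le z$, are disjoint subsets of $\{1,\dots,n\}$. The spacing $z/n$ exceeds the length of the support of any $B_l$. Within one progression, the indices are therefore good independently.

If $\|\kappa-\kappa_0\|_n\le t$, then $\sum D_i\le nt^2/z\le2mt^2$ along some progression, so at least half of its indices are good. A union bound over progressions and subsets bounds the probability of this by $n2^m(Ct^c)^{m/2}$. As $m\asymp k\ge k_n\to\infty$, this is at most $n^{-ck}$ for a smaller $c$. $\square$

#### 5.4.3 Posterior contraction at the sharper rate

By Section 5.3.3, the complement of

$$
A_n=W(J_n)\cap\{r_n<M_n\sqrt{L_n}\,\bar\epsilon_n\}
$$

is negligible. By Lemma 3, $\|\kappa-\kappa_0\|_n\le n^{-\gamma}$ on $A_n$ for some $\gamma>0$. Since $J_n\le n$, Lemma 4 shows that

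$$
\Pi\big(A_n\cap\{\max_jK_j>M_nk_n\}\big)\le3n^{-cM_nk_n}\le 3e^{-cM_nT_n}.
$$

Hence $W(M_nk_n)^c$ is negligible. Lemma 2, with $J=M_nk_n$ and $t=M_n\bar\epsilon_n$, shows that $W(M_nk_n)\cap\{r_n\ge M_n\bar\epsilon_n\}$ is negligible as well. This gives the rate $\bar\epsilon_n$ in $r_n$, and Lemma 3 transfers it to $\|\kappa-\kappa_0\|_n$. $\square$

**Remark 1** (The support condition). Take $X_0=0$, $s_0=1$, $\mu_0=1$, $a_0(x)=0.1+0.6x$ and $b_0(x)=0.7-0.6x$. Then $a_0+b_0=0.8$, and KR's tvGARCH assumptions hold. Every draw from the prior has $\sup a\le1/2$ or $\sup b\le1/2$. So either $a_0-a\ge0.1$ on $[5/6,1]$ or $b_0-b\ge0.1$ on $[0,1/6]$. Lemma 3 does not use (A.2), and it gives $r_n\ge c$ for every such draw and all large $n$. The posterior is therefore inconsistent in $r_n$, although Theorem 1 still holds.

**Remark 2** (One-step Hellinger distances). Theorems 2 and 3 also hold for the data-dependent loss $h_n$ given by $h_n^2=n^{-1}\sum_iH_i$. The quantity $H_i$ is Lipschitz in $\log v_i$, so by (5.2), $nh_n^2$ varies by at most $C$ on a cell. With $\kappa$ the reference point of the cell, restrict the integrals in (5.3) to $F=\{nh_n^2(\kappa)\ge nt^2-C\}$. Since $\mathbb E_i(\ell_ie^{H_i})\le1$,

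$$
\int_F\sqrt{f_0f_\kappa}\le e^{C-nt^2}\,\mathbb E_0\prod_i\ell_ie^{H_i}\le e^{C-nt^2}.
$$

Thus Lemma 2 holds with $h_n$ in place of $r_n$. It remains to apply it on $W(J_n)$ or $W(M_nk_n)$, whose complements were shown to be negligible.
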